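# A Sharp Heredity Threshold for Linear-Time Interaction Screening with Skewed Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage interaction screening is affordable because it searches for main effects before it forms any products. The theorem of Hao & Zhang (2014) that justifies this order requires every main effect to be uncorrelated with every product, which generally fails for skewed covariates. In this article, we determine how much heredity is needed to replace that requirement. Let $\rho$ be the largest correlation between a linear and a quadratic form in the covariates. Let $D$ be the smallest ratio, over groups of variables, of main-effect variance to interaction variance, so that $D>0$ is weak heredity. When $D$ exceeds $\rho^2/(1-\rho^2)$ by a fixed margin, a stepwise procedure whose cost is linear in the dimension $p$ recovers a model with $d_0$ terms exactly. In ultra-high dimensions it needs $O\{(d_0+\sigma^2/\beta_{\min}^2)\log p\}$ observations. The threshold is sharp. For every $\rho\in(0,1)$, there is a strongly hereditary model with $D=\rho^2/(1-\rho^2)$ on which all procedures with few passes and small memory fail, whatever the sample size.

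**Keywords:** Aliasing; Heredity condition; Interaction; Stepwise regression; Sure screening

## 1 Introduction

Many studies measure far more predictors than subjects. Sure screening (Fan & Lv, 2008) reduces the $p$ predictors to a short list that contains the relevant ones with probability tending to one. For linear models, Wang (2009) showed that forward selection produces such a list. When predictors interact, there are about $p^2/2$ products to consider, and examining each of them even once may be too expensive. The usual remedy is heredity: a product is assumed to matter only if both of its parents (strong heredity), or at least one (weak heredity), have main effects.

Hao & Zhang (2014) justified this remedy in ultra-high dimensions. Their procedure iFORT applies forward selection to the main effects, and then to products of the selected variables. Suppose that the covariates are Gaussian, $\log p=O(n^{\xi})$, the model has $O(n^{\xi_0})$ terms, and its nonzero coefficients are at least of order $n^{-\xi_{\min}}$. They proved that the first stage finds all main effects in $O(n^{2\xi_0+4\xi_{\min}})$ steps if

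$$\xi+6\xi_0+12\xi_{\min}<1,\qquad \xi<1/2. \tag{1.1}$$

They also observed that normality can be relaxed as long as the third moments vanish. That restriction matters. It excludes skewed covariates such as genotypes, for which an omitted product can be correlated, or *aliased*, with a main effect and cancel it.

Later work deals with aliasing in three ways. One line rules it out: Hao, Feng & Zhang (2018) analyzed the two-stage LASSO for Gaussian designs; see also Hao & Zhang (2017). A second line assumes that the relevant variables remain visible. Fan et al. (2016) require large marginal covariances, Jiang & Liu (2014) require stepwise detectability, and the fixed-design theory of Shah (2016) imposes a condition on the order in which variables enter. A third line works with the full matrix of pairs, either directly (Yu, Bien & Tibshirani, 2019; Wang, Jiang & Zhu, 2019) or through sketches in subquadratic time (Yang, Shen & Sanghavi, 2019). To our knowledge, it has not been determined how much heredity makes a linear-time search possible under a given amount of aliasing.

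We answer this question with an explicit threshold. Above it, a stepwise procedure selects the true model exactly, with no symmetry assumption and no sparsity assumption on the third moments. At the threshold, no procedure with few passes and small memory is guaranteed to find even one relevant variable. In the Gaussian setting of Hao & Zhang (2014), the threshold reduces to weak heredity, screening is strengthened to exact selection, and (1.1) is relaxed to $\xi+2\xi_{\min}<1$, $\xi_0<1/2$.

The parts of the algorithm are not new. Its growing candidate set is essentially that of iFORM-w (Hao & Zhang, 2014). Returning to the main effects after fitting products goes back to Hamada & Wu (1992) and is central to Shah (2016). The deletion steps, and the comparison with the oracle fit, follow Zhang (2011). The decreasing thresholds are as in Xiao & Zhang (2013). A quantitative form of heredity appears as a constraint in Bien, Taylor & Tibshirani (2013). Our contributions are the threshold, the inequality that proves it sufficient (Lemma 2), and the designs that prove it sharp (Lemma 4).

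Section 2 introduces the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model Setup and Notations

We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^\top$ has centered coordinates of unit variance and

$$Y=\sum_{\kappa\in\mathcal F}\beta_\kappa Z_\kappa+\varepsilon,\qquad \mathcal F=\mathcal P_1\cup\mathcal P_2. \tag{2.1}$$

Here $\mathcal P_1=\{1,\dots,p\}$ and $Z_j=X_j$. The set $\mathcal P_2$ consists of the pairs $j\le k$, with $Z_{jk}=X_jX_k-E(X_jX_k)$. Squares of two-valued covariates are redundant and are left out. Write $\mathbf z=(Z_\kappa)$ and $\Gamma=\operatorname{cov}(\mathbf z)$.

The true model is $\mathcal T=\{\kappa:\beta_\kappa\neq0\}$, and $\mathcal T_1=\mathcal T\cap\mathcal P_1$. Their sizes are $d_0\ge1$ and $p_0$, and $\beta_{\min}=\min_{\kappa\in\mathcal T}|\beta_\kappa|$. Put

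$$L=\max(\log p,\ \log^3n),\qquad \delta=(L/n)^{1/2}.$$

The model may change with $n$, and we assume throughout that $\delta\to0$.

We measure aliasing by the largest correlation $\rho$ between a linear combination of main effects and a linear combination of order-2 terms. Define

$$\chi=\frac{\rho^2}{1-\rho^2}.$$

If the third moments of $\mathbf x$ vanish, then $\chi=0$.

To measure heredity, take $W\subset\mathcal P_1$. Let $I(W)=\{(j,k):j<k,\ j,k\in W\}$ and $Q_W=\sum_{\kappa\in I(W)}\beta_\kappa Z_\kappa$. Set

$$\mu(W)=\min\{\operatorname{Var}(u^\top\mathbf x):u_j=\beta_j\text{ for all }j\in W\},\qquad
\omega(W)=\min_c\operatorname{Var}\Big(Q_W-\sum_{j\in\mathcal T_1}c_jX_j\Big).$$

Thus $\mu(W)$ is the main-effect variance of $W$ that other covariates cannot reproduce. Likewise, $\omega(W)$ is the interaction variance within $W$ that the true main effects cannot reproduce. The *heredity index* is

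$$D=\min_{W:\,Q_W\neq0}\frac{\mu(W)}{\omega(W)}, \tag{2.2}$$

with $D=\infty$ if the model has no cross products. When $\Gamma$ is nonsingular, $D>0$ holds exactly when every relevant cross product has a parent in $\mathcal T_1$.

Let $\mathbf Y$ and $\mathbf Z$ be the response vector and the augmented design matrix, centered by their sample means. Write $\langle a,b\rangle_n=a^\top b/n$, with norm $\|\cdot\|_n$, and $\hat\Gamma=\mathbf Z^\top\mathbf Z/n$. For a model $\mathcal S$, let $b^{\mathcal S}$ be its least squares coefficient vector, padded with zeros, and let

$$\mathrm{RSS}(\mathcal S)=\|\mathbf Y-\mathbf Zb^{\mathcal S}\|_n^2,\qquad r^{\mathcal S}=\mathbf Z^\top(\mathbf Y-\mathbf Zb^{\mathcal S})/n.$$

### 2.2 New Method: iSTEP

The procedure uses thresholds $\lambda_1,\lambda>0$ and a fixed constant $K_0\ge2\max_\kappa\operatorname{Var}(Z_\kappa)$. For Gaussian covariates, $K_0=4$ will do. A term is *eligible* if its sample variance is at most $K_0$, and only eligible terms are ever added.

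**Stepwise regression at threshold $\theta$.** Repeat the following moves from the current model.

1. If deleting some term raises RSS by less than $\theta^2/2$, delete one such term.
2. Otherwise, add the candidate that lowers RSS most, provided it lowers RSS by at least $\theta^2$.
3. If neither move is possible, stop. The model is then called *stable* at $\theta$.

**Interaction stepwise selection (iSTEP).**

*Stage 1.* Starting from the empty model, run stepwise regression on $\mathcal P_1$ at threshold $\lambda_1$. Call the result $\hat{\mathcal M}$.

*Stage 2.* Set $\mathcal M=\hat{\mathcal M}$ and restart from the empty model. The candidates are all main effects, all squares in $\mathcal F$, and all products with a parent in $\mathcal M$. Whenever a main effect is added, its variable joins $\mathcal M$ permanently. Let $t_0$ be the least nonnegative integer with $2^{t_0}\lambda>\|\mathbf Y\|_n$. Run stepwise regression at the thresholds $2^{t_0}\lambda,\dots,2\lambda,\lambda$, starting each run where the previous one ended. Return the last model $\hat{\mathcal S}$.

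Unlike iFORT, the second stage can recover a main effect that the first stage missed.

### 2.3 Computational Complexity

Every move at threshold $\theta$ lowers

$$\mathrm{RSS}(\mathcal S)+\tfrac34\theta^2|\mathcal S| \tag{2.3}$$

by at least $\theta^2/4$. Hence Stage 1 makes at most $4\|\mathbf Y\|_n^2/\lambda_1^2$ moves. Theorem 1 bounds the number of moves in Stage 2 by $O(d_0t_0)$.

A search for the best addition examines at most $(|\mathcal M|+2)p$ candidates. It takes one pass through the $p$ original columns, forming products as they are needed. Since $|\mathcal M|$ is at most the total number of moves, the cost is linear in $p$, and the augmented matrix is never stored.

## 3 Theoretical Results

### 3.1 Exact Selection Above the Threshold

We use two regularity conditions, with fixed constants $\tau$ and $C_0$.

**(A1)** The eigenvalues of $\Gamma$ lie in $[\tau,1/\tau]$.

**(A2)** For all $u$ and $b$, $\|u^\top\mathbf x\|_{\psi_2}\le C_0\|u\|_2$ and $\{E(b^\top\mathbf z)^6\}^{1/6}\le C_0\|b\|_2$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The error is centered, independent of $\mathbf x$, and satisfies $\|\varepsilon\|_{\psi_2}\le\sigma$.

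**Remark 3.1.** Gaussian designs with eigenvalues bounded away from zero and infinity satisfy both conditions, by Lemma 4 of Hao & Zhang (2014) and hypercontractivity. So does $\mathbf x=A\mathbf e$, where $A$ is square and well conditioned, and $\mathbf e$ has independent coordinates from a fixed standardized sub-Gaussian law with at least three values. In that case $\rho^2=(Ee_1^3)^2/(Ee_1^4-1)$.

**Theorem 1** (exact selection without symmetry). *Assume (A1), (A2) and*

$$D\ge\chi+\eta \tag{3.1}$$

*for a fixed $\eta>0$. There are constants $K$ and $C$, depending only on $\tau,C_0,K_0,\eta$, with the following property. If $n\ge Kd_0L$ and $\lambda\ge K\sigma\delta$, then for any $\lambda_1$, with probability tending to one:*

1. *Stage 2 makes at most $Cd_0$ moves at each threshold, and every model it visits has at most $Cd_0$ terms;*
2. *$\|b^{\hat{\mathcal S}}-\beta\|_2^2\le Cd_0\lambda^2$;*
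3. *if $\beta_{\min}\ge K\lambda$, then $\hat{\mathcal S}=\mathcal T$.*

A sample size of order $(d_0+\sigma^2/\beta_{\min}^2)L$ is therefore enough for exact selection. No bound on $\|\beta\|_2$ is needed, and the variance of the interactions does not add to the noise level.

The reason for the threshold can be seen in the population. Suppose that the search stalls with the variables in $W$ undiscovered. The unexplained signal $g=\ell+q$, with linear part $\ell$ and quadratic part $q$, is then uncorrelated with every candidate. In particular it is uncorrelated with $\ell$, which forces $\operatorname{Var}(\ell)\le\chi\operatorname{Var}(g)$. But $\operatorname{Var}(\ell)\ge\mu(W)$ and $\operatorname{Var}(g)\le\omega(W)$, so a stall with $g\ne0$ implies $D\le\chi$. Lemma 2 is the finite-sample version of this argument.

**Remark 3.2.** Suppose each cross product can be assigned to one of its parents so that the squared coefficients assigned to $j$ sum to at most $H^2\beta_j^2$. Then (A1) gives $D\ge\tau^2/H^2$. This provides a sufficient condition for (3.1) that involves no search over subsets.

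### 3.2 Designs Without Aliasing

When $\chi=0$, the margin $\eta$ can be dropped.

**Theorem 2** (vanishing third moments). *Assume (A1), (A2), $\chi=0$, $\operatorname{Var}(Y)=1$, $\sigma\le C_0$ and $p_0\le\sqrt n$. There is a constant $K$, depending only on $\tau,C_0,K_0$, such that if $K\delta\le\lambda_1=\lambda\le\beta_{\min}/K$, then $\mathbf P(\hat{\mathcal M}=\mathcal T_1)\to1$. If also $D>0$, then $\mathbf P(\hat{\mathcal S}=\mathcal T)\to1$.*

**Corollary 1.** *Assume (A1), (A2), $\operatorname{Var}(Y)=1$ and $\sigma\le C_0$. Let $\log p=O(n^\xi)$ and $\beta_{\min}\ge\nu n^{-\xi_{\min}}$, where $\nu,\xi>0$, $\xi_{\min}\ge0$ and*

$$\xi+2\xi_{\min}<1. \tag{3.2}$$

*Suppose that either (3.1) holds, or $\chi=0<D$ and $p_0\le\sqrt n$. Then iSTEP with $\lambda_1=\lambda=\delta\sqrt{\log n}$ satisfies $\mathbf P(\hat{\mathcal S}=\mathcal T)\to1$.*

Conditions (C1)–(C4) of Hao & Zhang (2014) imply the hypotheses of Theorem 2 for this choice of thresholds. With their heredity condition added, they imply those of Corollary 1.

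**Remark 3.3.** The order $\sigma^2\beta_{\min}^{-2}\log p$, and hence the boundary in (3.2), cannot be improved by any method. The standard argument is as follows. Let $Y=tX_j+\varepsilon$, with independent standard normal covariates and error. A list of at most $\sqrt p$ variables contains some $j$ with probability at most $p^{-1/2}$ when $t=0$. For $t^2\le(\log p)/(8n)$, the likelihood ratio has second moment $(1-2t^2)^{-n/2}\le p^{1/4}$. By the Cauchy–Schwarz inequality, the list then contains $j$ with probability at most $p^{-1/8}$.

### 3.3 Sharpness of the Threshold

We first show that the sure screening property of iFORT itself does not survive under (3.1), however small $\rho$ is.

**Proposition 1.** *Fix $\rho\in(0,1)$. Let $(X_1,X_2,X_3)\in\{-1,1\}^3$ have probability function $(1+\rho x_1x_2x_3)/8$. Let the other covariates and $\varepsilon$ be independent standard normal variables, with $\log p\ge\log^3n$, and let*

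$$Y=-\rho X_1+X_2+X_3+X_2X_3+\varepsilon.$$

*This model satisfies (A1), (A2), strong heredity and $D\ge\chi+2$. Yet, with probability tending to one, forward selection on the main effects misses $X_1$ during its first $t$ steps, for any $t=o(1/\delta)$.*

Under (1.1), this range includes the number of steps $n^{2\xi_0+4\xi_{\min}}$ used by Hao & Zhang (2014).

At the threshold, changing the algorithm no longer helps. Define an *$(R,M)$-procedure* as one that reads the $p$ covariate columns in order, at most $R$ times. It has unlimited computing power and free access to the responses and to random numbers. Between columns it keeps at most $M$ bits, together with at most $M$ labelled columns stored exactly. It outputs at most $M$ variables. Marginal screening, iFORT, iFORM, their weak heredity versions, and iSTEP stopped after polynomially many moves all have this form, with $R$ and $M$ polynomial in $n$.

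**Theorem 3** (failure at the threshold). *For every $\rho\in(0,1)$ there is a model (2.1), with a fixed number $s$ of relevant covariates and fixed coefficients, such that:*

1. *the covariates are uncorrelated, the aliasing equals $\rho$, and (A1) and (A2) hold with constants that do not depend on $p$;*
2. *strong heredity holds and $D=\chi$;*
3. *for every $n$, all large $p$ and every $(R,M)$-procedure, there is a placement of the relevant covariates among the $p$ columns for which*

$$\mathbf P(\text{the output contains a relevant variable})\le C_\rho\,\frac{RM\log p}{p}.$$

When $p$ grows faster than every power of $n$, the bound tends to zero for all the procedures just listed. Thus $\chi$ in (3.1) cannot be lowered at any value of $\rho$.

**Remark 3.4.** The obstacle is computational. If Stage 2 starts with $\mathcal M=\mathcal P_1$, at a cost of order $p^2$ per move, the proof of Theorem 1 applies with no condition on $D$.

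## 4 Discussion

Heredity is usually a statement about which coefficients vanish. That is enough for a linear-time search when the third moments vanish. For skewed covariates the sizes of the coefficients matter too, and $D>\rho^2/(1-\rho^2)$ marks the boundary.

The threshold is sharp in the worst case, and particular models below it may still be easy. Theorem 3 restricts passes and memory, so it does not cover every algorithm with nearly linear running time. Our conditions concern the joint law of the covariates, whereas Remark 3.2 of Hao & Zhang (2014) allows designs with vanishing third moments that are only marginally sub-Gaussian. We have not optimized the dependence of the constants on $\eta$ or studied the procedure numerically.

## Appendix A. Geometry of the Sample Covariance Matrix

Constants $c$ and $C$ may change from line to line and never depend on $K$, which is chosen last. Condition (A1) gives $1-\rho^2\ge\tau^2$, so $\chi\le\tau^{-2}$.

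We use three published inequalities. In the first two, $\hat G$ is the sample second-moment matrix of $n$ independent copies of a vector $\mathbf w\in\mathbb R^d$, and $G=E\hat G$.

**(F1)** (Oliveira, 2016.) If $E(v^\top\mathbf w)^4\le h^2(v^\top Gv)^2$ for all $v$, then $\hat G\succeq\{1-Ch\sqrt{(d+u)/n}\}G$ with probability at least $1-2e^{-u}$.

**(F2)** (Vershynin, 2018, Sections 4.6–4.7.) If $\|v^\top\mathbf w\|_{\psi_2}\le C_0\|v\|_2$ for all $v$ and $d+u\le n$, then $\|\hat G-G\|\le CC_0^2\sqrt{(d+u)/n}$ with probability at least $1-2e^{-u}$. Applying this to $(1,\mathbf w)$ gives a bound of the same order for the sample covariance matrix.

**(F3)** (Tropp, 2012.) Let $A_1,\dots,A_n$ be independent $d\times d$ matrices with $0\preceq A_i\preceq BI$ and $EA_i\preceq I$. For $0<\epsilon<1$, their average has norm above $1+\epsilon$ with probability at most $d\exp\{-n\epsilon^2/(3B)\}$.

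### Lemma 1

*Assume (A1) and (A2), and fix $\epsilon\in(0,1/2)$. Let $m=\lfloor cn/L\rfloor$ with $c$ small enough, and let $n\ge Kd_0L$ with $K$ large enough. With probability tending to one:*

**(E1)** *$\|\mathbf Zb\|_n^2\ge(1-\epsilon)b^\top\Gamma b$ for every $b$ with at most $m$ nonzero entries.*

**(E2)** *$\|\mathbf Zb\|_n^2\le(1+\epsilon)b^\top\Gamma b$ for every $b$ supported on $\mathcal T$, and for every $b$ supported on at most $m$ main effects. In particular, all main effects and all true terms are eligible.*

**(E3)** *With $\zeta=C\sigma\delta$, we have $|b^{\mathcal T}_\kappa-\beta_\kappa|\le\zeta$ for $\kappa\in\mathcal T$, and $|r_\kappa^{\mathcal T}|\le\zeta$ for every eligible $\kappa$.*

**Proof.** There are at most $e^{3mL}$ supports of size $m$. Apply (F1) to $(1,\mathbf z_U)$ for each support $U$, with $u=4mL$, and minimize over the intercept. This gives (E1). The same union bound in (F2) gives the part of (E2) on main effects.

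Each $Z_\kappa$ is sub-exponential and $d_0\le n$. So all $n$ observations satisfy $\|\Gamma_{\mathcal T}^{-1/2}\mathbf z_{i,\mathcal T}\|_2^2\le B=Cd_0\log^2n$, with probability tending to one. Apply (F3) to the outer products of these vectors, each replaced by zero when this bound fails. Since $n\ge Kd_0\log^3n$, the failure probability tends to zero. Centering can only reduce a sum of squares, so (E2) follows.

On (E1), each quantity in (E3) has the form $|\langle a,\boldsymbol\varepsilon\rangle_n|$, where $a$ depends only on the covariates. Its squared norm $\|a\|_n^2$ is $(\hat\Gamma_{\mathcal T}^{-1})_{\kappa\kappa}\le2/\tau$ in the first case, and at most $K_0$ in the second. A conditional sub-Gaussian bound and a union bound over $\mathcal F$ give (E3). ∎

The next lemma shows that an error in the coefficients can be detected without looking at any cross product of undiscovered variables.

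### Lemma 2

*There is $\epsilon\in(0,1/2)$, depending only on $\tau$ and $\eta$, such that (E1) and (E2) imply the following. Let $W\subset\mathcal P_1$ satisfy*

$$(\chi+\eta)\,\omega(W)\le\mu(W), \tag{A.1}$$

*and write $I=I(W)$. Let $\mathcal T\subset U\subset\mathcal F$ with $|U|\le m$. If $h$ is supported on $U$ and vanishes on $I\setminus\mathcal T$, then*

$$\epsilon\|h\|_2\le\Delta:=\|(\hat\Gamma h)_{U\setminus I}\|_2+\|(h-\beta)_{W\cup I}\|_2.$$

**Proof.** In this proof, $C$ depends only on $\tau$ and $\eta$. Suppose that $\Delta<\epsilon\|h\|_2$. Put $g=\mathbf Zh$ and $A=\|g\|_n$. By (E1), $0<\|h\|_2\le CA$, so $\Delta\le C\epsilon A$.

*Step 1: an upper bound on $\mu(W)$.* Let $u$ be the main-effect part of $h$, and write $\ell=\mathbf Zu$ and $q=g-\ell$. By (E2), $x:=\|\ell\|_n^2/A^2\le C$. Since $u$ is supported on $U\setminus I$,

$$|\langle\ell,g\rangle_n|=|u^\top\hat\Gamma h|\le C\epsilon A^2.$$

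For every real $t$, (E1), the definition of $\rho$, and (E2) give

$$\|\ell+tq\|_n^2\ge(1-\epsilon)(1-\rho^2)\,u^\top\Gamma u\ge(1-2\epsilon)\frac{xA^2}{1+\chi}.$$

Take $t=x/(1+x)$. Since $\ell+tq=(1-t)\ell+tg$, the left side is at most

$$\{(1-t)^2x+t^2+C\epsilon\}A^2=\Big(\frac{x}{1+x}+C\epsilon\Big)A^2.$$

As $x$ and $\chi$ are bounded, it follows that $x(x-\chi)\le C\epsilon$. Hence $x\le\chi+C\sqrt\epsilon$.

Replacing $u_W$ by $\beta_W$ changes $u$ by at most $\Delta$, so $\mu(W)^{1/2}\le(u^\top\Gamma u)^{1/2}+C\Delta$. By (E1),

$$\mu(W)\le(\chi+C\sqrt\epsilon)A^2. \tag{A.2}$$

*Step 2: a lower bound on $\omega(W)$.* Let $w$ be the coefficient vector of the residual that defines $\omega(W)$. It is supported on $\mathcal T$, with $w_I=\beta_I$ and $w^\top\Gamma w=\omega(W)$. By (A.1) and (A.2), $\|w\|_2\le CA$.

Obtain $w'$ from $w$ by replacing its entries on $I$ with those of $h$. Then $w'$ is supported on $\mathcal T$ and $\|w'-w\|_2\le\Delta$. So (E2) gives $\|\mathbf Zw'\|_n\le\omega(W)^{1/2}+C\epsilon A$. The vector $h-w'$ is supported on $U\setminus I$ and has norm at most $CA$. Therefore

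$$A^2=\langle\mathbf Zw',g\rangle_n+(h-w')^\top\hat\Gamma h\le A\,\omega(W)^{1/2}+C\epsilon A^2.$$

Combining this with (A.1) and (A.2), we get

$$1-C\epsilon\le\Big(\frac{\chi+C\sqrt\epsilon}{\chi+\eta}\Big)^{1/2}.$$

Since $\chi\le\tau^{-2}$, this is false for a sufficiently small $\epsilon$ depending only on $\tau$ and $\eta$. ∎

## Appendix B. Proofs of Theorems 1 and 2

Fix $\epsilon$ as in Lemma 2, and work on the event of Lemma 1.

### Lemma 3

*Let $\mathcal S$ be stable in Stage 2 at a threshold $\theta\ge K\sigma\delta$, with $|\mathcal S\cup\mathcal T|\le m$. Suppose that the current set $W=\mathcal P_1\setminus\mathcal M$ satisfies (A.1). Put $k_1=|\mathcal T\setminus\mathcal S|$ and $k_2=|\mathcal S\setminus\mathcal T|$. Then*

$$\|b^{\mathcal T}-b^{\mathcal S}\|_2^2\le Ck_1\theta^2,\qquad k_2\le Ck_1. \tag{B.1}$$

*If $\beta_{\min}\ge K\theta$, then $\mathcal S=\mathcal T$.*

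**Proof.** Let $h=b^{\mathcal T}-b^{\mathcal S}$, $U=\mathcal S\cup\mathcal T$ and $I=I(W)$. The set $\mathcal M$ never shrinks, so $\mathcal S$ is disjoint from $W\cup I$. Thus $h$ vanishes on $I\setminus\mathcal T$, and (E3) gives $\|(h-\beta)_{W\cup I}\|_2^2\le k_1\zeta^2$.

The vector $\hat\Gamma h=r^{\mathcal S}-r^{\mathcal T}$ vanishes on $\mathcal S\cap\mathcal T$. On $\mathcal S\setminus\mathcal T$ its entries are at most $\zeta$ in absolute value. Each $\kappa\in\mathcal T\setminus(\mathcal S\cup I)$ is an eligible candidate, and adding it would lower RSS by at least $(r_\kappa^{\mathcal S})^2/K_0$. Stability therefore bounds these entries by $\sqrt{K_0}\,\theta$. Lemma 2 gives

$$\|h\|_2^2\le C(k_1\theta^2+k_2\zeta^2).$$

Deleting $\kappa\in\mathcal S\setminus\mathcal T$ would raise RSS by at most $K_0h_\kappa^2$. So stability also gives $\|h\|_2^2\ge k_2\theta^2/(2K_0)$. Since $\zeta/\theta\le C/K$, the term $k_2\zeta^2$ can be absorbed on the left, and (B.1) follows.

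If $\beta_{\min}\ge K\theta$, then $\|h\|_2^2\ge k_1(\beta_{\min}-\zeta)^2\ge k_1K^2\theta^2/4$. For large $K$, (B.1) forces $k_1=0$, and then $k_2=0$. ∎

### Proof of Theorem 1

By (3.1), every $W$ satisfies (A.1). The empty model is stable at the first threshold. Suppose inductively that $\mathcal S$ is stable at $2\theta$, where $\theta\ge\lambda$, and that $|\mathcal S\cup\mathcal T|\le m$.

Lemma 3 gives $|\mathcal S|\le Cd_0$. Using the restriction of $b^{\mathcal T}$ to $\mathcal S$ as a trial fit, we obtain from (E2) and (B.1)

$$\mathrm{RSS}(\mathcal S)-\mathrm{RSS}(\mathcal T)\le C\|b^{\mathcal T}_{\mathcal T\setminus\mathcal S}\|_2^2\le Cd_0\theta^2.$$

Let $\mathcal S'$ be reached after $J$ moves at threshold $\theta$, and suppose that $U=\mathcal S'\cup\mathcal T$ has size at most $m$. By (E1) and (E3),

$$\mathrm{RSS}(\mathcal T)-\mathrm{RSS}(\mathcal S')\le(r_U^{\mathcal T})^\top\hat\Gamma_U^{-1}r_U^{\mathcal T}\le C|\mathcal S'|\zeta^2\le\tfrac34\theta^2|\mathcal S'|.$$

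The total decrease of (2.3) is thus at most $Cd_0\theta^2$, so $J\le C_1d_0$ for a constant $C_1$.

Now $|U|\le Cd_0+J$ and $m\ge cKd_0-1$. For large $K$, the size restriction would still hold at move $\lfloor C_1d_0\rfloor+1$. That move is therefore never made. This completes the induction and proves the first assertion. The other two follow from (E3) and Lemma 3 at $\theta=\lambda$. ∎

### Proof of Theorem 2

By (A1), $\|\beta\|_2^2\le1/\tau$. Hence $d_0\le n/(\tau K^4L)$, and Lemma 1 applies. Take $\eta=1$ in Lemma 2.

Write $T=\mathcal T_1$ and $e=Y-\sum_{j\in T}\beta_jX_j$. Then $Ee=0$, $Ee^6\le C$, and $E(\mathbf xe)=0$ because $\chi=0$. We first prove that, with probability tending to one,

$$\max_{j\in T}|b_j^T-\beta_j|\le C\delta,\qquad \max_{j\in\mathcal P_1}|r_j^T|\le C\delta. \tag{B.2}$$

Let $\Sigma=\operatorname{cov}(\mathbf x)$ and $g=n^{-1}\sum_i\mathbf x_i(e_i-\bar e)$. Let $\mathbf 1_j$ denote a coordinate vector. Padding with zeros, define

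$$v_j=\Sigma_T^{-1}\mathbf 1_j\quad(j\in T),\qquad v_j=\mathbf 1_j-\Sigma_T^{-1}\Sigma_{Tj}\quad(j\notin T).$$

These vectors have bounded norm. Let $\hat v_j$ be their sample versions. The quantities to be bounded in (B.2) are the $|\hat v_j^\top g|$.

The vector $\hat v_j-v_j$ is supported on $T$. By (F2), its norm is at most $C\sqrt{(p_0+L)/n}$, uniformly in $j$. Also $E\|g_T\|_2^2\le Cp_0/n$, so $\|g_T\|_2^2\le p_0(\log n)/n$ with probability tending to one. Since $p_0\le\sqrt n$, we get $\max_j|(\hat v_j-v_j)^\top g|\le C\delta$.

It remains to bound $v_j^\top g$. Put $e'=e\,1\{|e|\le1/\delta\}$. Then $E(e-e')^2\le C\delta^4$, and so $|E(v_j^\top\mathbf x\,e')|\le C\delta^2$. For integers $k\ge2$,

$$E|v_j^\top\mathbf x\,e'|^k\le\delta^{2-k}(Ee^4)^{1/2}\{E(v_j^\top\mathbf x)^{2k}\}^{1/2}\le\delta^{2-k}C^kk!.$$

Bernstein's inequality and a union bound give $\max_j|n^{-1}\sum_iv_j^\top\mathbf x_ie_i'|\le C\delta$ with probability tending to one. By Markov's inequality, $n^{-1}\sum_i(e_i-e_i'-\bar e)^2\le\delta^2$ with probability tending to one. By (F2), $\max_jn^{-1}\sum_i(v_j^\top\mathbf x_i)^2\le C$. The Cauchy–Schwarz inequality completes the proof of (B.2).

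With probability tending to one, $\|\mathbf Y\|_n^2\le2$. Stage 1 then makes at most $8/\lambda^2$ moves, so $U=\hat{\mathcal M}\cup T$ has size at most $m$. For $h=b^T-b^{\hat{\mathcal M}}$, (E1) gives $\|h\|_2\le C\|(\hat\Gamma h)_U\|_2$. Repeat the proof of Lemma 3 with $T$ in place of $\mathcal T$, this inequality in place of Lemma 2, and (B.2) in place of (E3). It gives $\hat{\mathcal M}=\mathcal T_1$.

If $D>0$, every set $W$ arising in Stage 2 is disjoint from $\mathcal T_1$, and so has $Q_W=0$. Thus (A.1) holds, and the proof of Theorem 1 gives $\hat{\mathcal S}=\mathcal T$. ∎

### Proof of Corollary 1

We have $\lambda/\delta\to\infty$, and (3.2) gives $\beta_{\min}/\lambda\to\infty$. Also $d_0L/n\le\delta^2/(\tau\beta_{\min}^2)\to0$. Apply Theorem 1 or Theorem 2. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 3

### Proof of Proposition 1

The only correlated terms are the three pairs consisting of one of $X_1,X_2,X_3$ and the product of the other two. Each has correlation $\rho$. This gives (A1) and the value of the aliasing. Condition (A2) follows from boundedness and Gaussian hypercontractivity. The minimum in (2.2) is attained at $W=\{2,3\}$, so $D=2/(1-\rho^2)\ge\chi+2$.

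Write $Y=X_2+X_3+e$. The variables $X_1,\dots,X_p,e$ are uncorrelated and sub-Gaussian. So, with probability tending to one, their sample covariance matrix is entrywise within $C\delta$ of its diagonal population version. Forward selection then starts with $X_2$ and $X_3$.

Let $\mathcal S\supset\{2,3\}$ have size at most $t=o(1/\delta)$. Uniformly over such $\mathcal S$ and $j\notin\mathcal S$, the residual of column $j$ on $\mathcal S$ has norm $1+o(1)$, and

$$r_j^{\mathcal S}=\langle\mathbf X_j,\mathbf e\rangle_n+O(t\delta^2)=\langle\mathbf X_j,\mathbf e\rangle_n+o(\delta),$$

where $\mathbf X_j$ and $\mathbf e$ are the centered data vectors. For $j=1$ the inner product is $O_P(n^{-1/2})=o_P(\delta)$. Given $\mathbf e$, the inner products with $j\ge4$ are independent $N(0,\|\mathbf e\|_n^2/n)$ variables. With probability tending to one, more than $p^{1/3}>t$ of them exceed $\|\mathbf e\|_n\delta$. One of these is preferred to $X_1$ at every step. ∎

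### Lemma 4

*For every $\chi>0$ there are positive integers $a,s$ and pairwise independent uniform signs $X_1,\dots,X_s$ with the following properties. Their main effects and cross products have a nonsingular covariance matrix, with $\rho^2/(1-\rho^2)=\chi$. The regression function*

$$f=2a\sum_jX_j+2\sum_{j<k}X_jX_k$$

*has $D=\chi$, and each $X_j$ is independent of $f$.*

**Proof.** *Construction.* Let $a$ be large, and choose an even $s\in[a^2/\chi,\,4a^2/(3\chi)]$. Put $v=4a^2s/\chi$, so that $3s^2\le v\le4s^2$. Implied constants below depend on $\chi$.

Consider laws with mean $s$ on the grid $\{t(t+2a):t=0,2,\dots,s-2a\}$. The one carried by the neighbors of $s$ has variance $O(s)$. The one carried by the endpoints has variance $s^2(s-2a-1)$. Mixing these with a little of a fully supported law of mean $s$, we obtain a fully supported variable $F$ with mean $s$ and variance $v$.

Given $F=t(t+2a)$, let $G=t$ with probability $(t+2a)/(2t+2a)$, and let $G=-t-2a$ otherwise. Then

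$$F=G^2+2aG,\qquad E(G\mid F)=0.$$

Given $G$, draw $(X_1,\dots,X_s)$ uniformly from the sign vectors with sum $G$. Then $f=F-s$. By exchangeability $E(X_j\mid F)=0$, so $X_j$ is a uniform sign independent of $f$. Moreover,

$$EG^2=s,\qquad EG^3=-2as,\qquad \operatorname{Var}(G^2)=v+4a^2s. \tag{C.1}$$

The first identity shows that the signs are uncorrelated, hence pairwise independent.

*Nonsingularity.* The support contains all sign vectors with sum $0$, $2$ or $4$. Suppose that a multilinear quadratic polynomial is constant there. Second differences show that its product coefficients vanish. First differences then show that its linear coefficients vanish.

*Aliasing.* Project $X_1,\dots,X_s$ on the span of the products. Then $\rho^2$ is the largest eigenvalue of the covariance matrix of these projections. By exchangeability, it suffices to consider the directions $G$ and $X_1-X_2$. By symmetry, their projections are multiples of $G^2-s$ and $(X_1-X_2)G$, respectively. By (C.1), the first squared correlation is

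$$\frac{4a^2s}{v+4a^2s}=\frac{\chi}{1+\chi}.$$

Since $E\{(X_1-X_2)^2\mid G\}$ is proportional to $s^2-G^2$, the second is

$$\frac{(EG^3)^2}{(s^2-s)(s^3-EG^4)}=O(s^{-2}).$$

For large $a$ the first is the larger, as required.

*Heredity index.* Let $\gamma=E(X_1X_2X_3)$. By (C.1), $\gamma=-2a/\{(s-1)(s-2)\}=O(s^{-3/2})$. The residual of $X_jX_k$ on the main effects is $X_jX_k-\gamma\sum_{l\ne j,k}X_l$. Let $c_i$ be the covariance of two such residuals whose pairs share $i$ indices. Then

$$c_2=1-(s-2)\gamma^2,\qquad c_1=-(s-3)\gamma^2.$$

If $|W|=w$, then $\mu(W)=4a^2w$ and $\omega(W)=w\psi(w)$, where

$$\psi(w)=2(w-1)c_2+4(w-1)(w-2)c_1+(w-1)(w-2)(w-3)c_0.$$

Since $f$ is uncorrelated with every $X_j$, we have $\psi(s)=v/s\ge3s$. The first two terms of $\psi(s)$ sum to at most $2s$, so $c_0>0$. The sum of the first two terms also increases with $w$, since its increments are $2-O(1/s)$. Hence $\psi$ is increasing on $\{2,\dots,s\}$, and $D=4a^2/\psi(s)=\chi$. ∎

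### Proof of Theorem 3

Take the design of Lemma 4, add $p-s$ independent uniform signs, and set $Y=f+\varepsilon$ with standard normal error. The matrix $\Gamma$ is the direct sum of a fixed nonsingular block and an identity matrix. Thus (A1) holds, and $\rho$ and $D$ are unchanged. Condition (A2) follows from the boundedness of the $s$ relevant covariates and the Khintchine and Bonami inequalities for the others. This proves the first two assertions.

For the third, we follow the standard route from communication to streaming (Alon, Matias & Szegedy, 1999). Suppose that $s$ players hold sets $A_1,\dots,A_s\subset\{1,\dots,N\}$. Either the sets are pairwise disjoint, or they all share one element and are otherwise disjoint. Bar-Yossef et al. (2004) proved that any randomized protocol distinguishing these cases with error at most $1/5$ writes at least $cN/s^2$ bits on a common board. Shared randomness changes the bound by at most $O(\log(Ns))$ and a constant factor (Newman, 1991).

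Let $N=\lfloor p/s\rfloor$, and split the columns into $s$ consecutive groups of size $N$. Any remaining columns are irrelevant. Let $P_l$ be the model whose $i$th relevant covariate is in position $l$ of group $i$. Suppose that an $(R,M)$-procedure outputs a relevant variable with probability at least $\pi>0$ under every $P_l$.

Using shared randomness, the players generate the responses. For each $l$, they generate a copy of the $s$ relevant columns from their conditional law given the responses, independently over $l$. They also generate an independent column of uniform signs for every position. In position $l$ of group $i$, player $i$ uses column $i$ of copy $l$ if $l\in A_i$, and the independent column otherwise.

Suppose that $l$ is the common element. Copy $l$ is used in full, and at most one column is used from each other copy. By Lemma 4, such a column consists of uniform signs independent of the responses. The data therefore have exactly the law $P_l$.

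The players run the procedure, passing its state at most $sR$ times. A stored column is determined by its label, one membership bit and the shared randomness. Each message thus has $O(M\log p)$ bits, whatever $n$ is. Finally, the players check the position of every output variable for membership in all their sets. They never report a false common element, and they find a true one with probability at least $\pi$.

After $\lceil2/\pi\rceil$ independent repetitions the error is below $1/5$. For large $p$, the communication bound gives $sRM(\log p)/\pi\ge cN/s^2$. Hence $\pi\le C_\rho RM(\log p)/p$. ∎
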